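# A cube-root law for identifying partially observed linear switched systems from a single trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a noisy trajectory of a linear switched system be if the identified model is to be accurate for every switching sequence? Known bounds pay for the inverse probability of the sequence, which is exponential in its length. We show that the true cost is governed by the rate at which the modes contract volume. Consider quadratically stable systems with $n$ states, $n_Q$ modes and $|\det A_q|\ge e^{-\eta}$, and let $\lambda=(n_QL^2\eta)^{1/3}\le L$. For horizons $L$ within the memory of the system, estimating all Markov parameters of length at most $L$ to a small accuracy $\varepsilon$ takes $\exp(\Theta(n\log(1+\lambda/n)))\,\varepsilon^{-2}$ samples, up to polynomial and logarithmic factors. The upper bound is attained by i.i.d. switching and needs neither minimality nor a well-conditioned Hankel matrix. The lower bound holds for every experiment, including adaptive ones. A convex Ho-Kalman algorithm attains the same order of exponent in running time.

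## I. Introduction

We study the identification of a *linear switched system (LSS)*

$$
\Sigma:\quad
\begin{aligned}
\mathbf x(t+1)&=A_{\mathbf q(t)}\mathbf x(t)+B_{\mathbf q(t)}\mathbf u(t)+\mathbf w(t),\\
\mathbf y(t)&=C\mathbf x(t)+D\mathbf u(t)+\mathbf v(t).
\end{aligned}
\tag{1}
$$

The input $\mathbf u(t)\in\mathbb R^m$, the scalar output $\mathbf y(t)$ and the mode $\mathbf q(t)\in Q=\{1,\dots,n_Q\}$, $n_Q\ge2$, are observed for $0\le t<N$. The state, of dimension at most $n$, and the noises $\mathbf w,\mathbf v$ are hidden. We want a model whose impulse response is accurate along *every* switching sequence of length at most $L$.

**Contribution.** Suppose that the system is quadratically stable and that $|\det A_q|\ge e^{-\eta}$ for all $q$. We call $\eta$ the *dissipation*. Put

$$
\lambda=(n_QL^2\eta)^{1/3},\qquad \Lambda=n\log(1+\lambda/n).
$$

Up to polynomial and logarithmic factors, and in the parameter range given in Theorem 3.6, we prove three statements about accuracy $\varepsilon$.

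1. A trajectory of length $e^{O(\Lambda)}\varepsilon^{-2}$ with i.i.d. switching and inputs is sufficient.
2. Length $e^{\Omega(\Lambda)}\varepsilon^{-2}$ is necessary, even if the modes and the bounded inputs are chosen by feedback from past outputs.
3. An open-loop experiment followed by one semidefinite program succeeds with time and data $e^{O(\Lambda)}\mathrm{poly}(1/\varepsilon)$.

For $\lambda\le n$ the exponent is of order $(n_QL^2\eta)^{1/3}$. In particular, lightly damped systems can be identified in polynomial time along all $n_Q^L$ sequences, although almost none of them occurs in the data.

We also treat the infinite horizon with no assumption on determinants. For contraction factors $\gamma$ close to one and large $n$, the cost there is $(n_Q/(1-\gamma))^{\Theta(n)}\varepsilon^{-2}$.

**Motivation.** Rácz, Petreczky and Daróczy [1] proved a single-trajectory bound for (1) in order to certify models under switching signals other than the training one. Their bound contains the inverse probability of the rarest word used by the algorithm. They bound this factor by $p_*^{-(2n+1)}$, where $p_*$ is the smallest mode probability. They also require a minimal system of known order, an invertible Hankel submatrix given in advance, and a contraction factor below $1/n_Q$. This leaves open whether the exponential cost belongs to the algorithm, to the random experiment or to the system.

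**Related work: system identification.** Realization theory for LSSs is developed in [2]. Ho-Kalman algorithms with a reduced basis appear in [3], [4]. Petreczky and Bako [5] show that each LSS with invertible $A_q$ has a finite persistently exciting input, which they construct from a realization of the system. Their system-independent inputs for stable LSSs contain every word. For finite automata without noise, combination locks force exponentially long experiments [6], whereas permutation automata can be learned in polynomial time [7]. Dissipation interpolates between these two situations for noisy linear dynamics.

**Related work: finite-sample bounds.** The time-invariant Ho-Kalman algorithm is analyzed in [8]. Sarkar, Rakhlin and Dahleh [9] treat LSSs of unknown order, using independent trajectories and weighting each word according to its probability. The regression of [10] for bilinear systems has exponentially many unknowns in the horizon. Bounds on prediction risk, such as [11], [12], are averages under the training distribution. Tsiamis and Pappas [13] prove exponential lower bounds for estimating the matrices of weakly excited time-invariant systems. We know of no earlier matching bounds for the error under arbitrary switching.

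Section II defines the problem and the estimators. Section III contains the main result, Section IV concludes, and Section V gives the deferred proofs.

## II. Problem setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x[i]$ and $A[i,j]$ for entries. The set of words over $Q$ is $Q^*$, and $\varnothing$ is the empty word. For $w=w_1\cdots w_k$, put $|w|=k$ and $A_w=A_{w_k}\cdots A_{w_1}$, with $A_\varnothing=I$. The symbols $c,c_0,c_1$ denote positive absolute constants.

**Preliminaries on switched systems.** The *Markov parameters* of (1) are $M_\varnothing=D$ and $M_{qw}=CA_wB_q$. The noiseless response from the zero state is

$$
\bar y(t)=\sum_{s=0}^{t}M_{q(s)\cdots q(t-1)}\,u(s).
\tag{2}
$$

**Assumption 2.1.** For known $n\ge1$, $\gamma\in(0,1)$ and $\eta\in(0,\infty]$:

a) The state dimension is at most $n$, $\|A_q\|\le\gamma$, and $\|B_q\|,\|C\|,\|D\|\le1$.

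b) $|\det A_q|\ge e^{-\eta}$ for every $q$.

c) $\mathbf x(0)=0$. The vectors $\mathbf r(t)=(\mathbf w(t),\mathbf v(t))$ are independent, and $\mathbb E e^{\langle a,\mathbf r(t)\rangle}\le e^{\|a\|^2/2}$ for all $a$.

Part a) is quadratic stability, written in coordinates where the Lyapunov function is $\|x\|^2$, together with a normalization. These coordinates need not be known. Part b) does not depend on coordinates and is void when $\eta=\infty$. Part c) covers centered bounded noise and Gaussian noise.

Let $\mathcal C$ be the class of systems satisfying a) and b), including those of dimension zero. Put

$$
\tau=(1-\gamma)^{-1},\qquad d=(n_Qn+1)(n+m).
$$

Fix mode probabilities $p_q>0$, and let $p_*=\min_qp_q$ and $p_w=\prod_ip_{w_i}$. For an integer $L\ge1$, define

$$
\lambda=(L^2\eta/p_*)^{1/3},\qquad\Lambda=n\log(1+\lambda/n).
$$

Uniform probabilities give the quantities of the introduction. The mean-square Gramians $P,W$ are the solutions of

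$$
P=\sum_qp_q(A_qPA_q^T+B_qB_q^T),\qquad W=\sum_qp_qA_q^TWA_q+C^TC .
\tag{3}
$$

Both are positive definite for a minimal realization.

Such a realization is obtained by restricting to the span of the reachable states and then factoring out the unobservable subspace [2]. In orthonormal bases, each step replaces $A_q$ by a diagonal block of a block triangular form. The discarded block has determinant of modulus at most one. Hence *passing to a minimal realization preserves a) and b).*

For estimates $\widehat M_w$, define

$$
\mathrm{Err}_L=\max_{|w|\le L}\|\widehat M_w-M_w\|,\qquad
\mathrm{Gain}=\sum_{k\ge0}\max_{|w|=k}\|\widehat M_w-M_w\|,
$$

$$
\mathrm{MS}=\Big(\sum_{w\in Q^*}p_w\|\widehat M_w-M_w\|^2\Big)^{1/2}.
$$

By (2), $\mathrm{Gain}$ bounds the induced $\ell_2$ and $\ell_\infty$ gains of the error under every switching signal. The quantity $\mathrm{MS}\le\mathrm{Gain}$ measures the error under random switching.

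**Experiments.** An *experiment* chooses $(\mathbf q(t),\mathbf u(t))$ from the earlier outputs and from private randomness independent of the noise.

In the *i.i.d. experiment*, $\mathbf q$ and $\mathbf u$ are independent i.i.d. sequences with

$$
\mathbb P(\mathbf q(t)=q)=p_q,\quad \mathbb E\mathbf u(t)=0,\quad \mathbb E\mathbf u(t)\mathbf u(t)^T=I,\quad \|\mathbf u(t)\|_\infty\le K_u.
$$

This is the experiment of [1], with normalized input covariance.

**Least squares estimator.** Let $T=\lceil\tau\log N\rceil$. Split the data into $J=\lfloor N/(T+1)\rfloor$ disjoint windows of $T+1$ instants, ending at times $t_1,\dots,t_J$. For $\theta\in\mathcal C$, let $f_j(\theta)$ be the sum (2) for $\theta$ at time $t_j$, restricted to $s\ge t_j-T$.

In each dimension, take a maximal $1/N$-separated subset of $\mathcal C$. Here distance is the largest spectral norm of a difference of corresponding matrices. Let $\mathcal N$ be the union of these sets. A volume comparison gives $|\mathcal N|\le(n+1)(3N)^d$. The estimator minimizes $\sum_j(\mathbf y(t_j)-f_j(\theta))^2$ over $\mathcal N$.

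**Convex Ho-Kalman algorithm.** This algorithm uses $p_q=1/n_Q$, a tolerance $\zeta$, and its own integer parameters $T,K,J$. Put $\kappa=e^{3\Lambda/2}$ and $\rho=1+4\Lambda/L$.

*Step 1.* Draw $K$ independent uniform words of length $T$. As $w$ runs over them, let $O$ have the rows $K^{-1/2}CA_{w_1\cdots w_i}$, $0\le i<T$. Let $R$ have the block columns $K^{-1/2}A_{w_{i+1}\cdots w_T}B_{w_i}$, $1\le i\le T$. Each entry of

$$
OR,\qquad OA_qR,\qquad OB_q,\qquad CR,\qquad D
\tag{4}
$$

is a known multiple of some $M_w[l]$ with $|w|\le2T$.

*Step 2.* Estimate each such $M_w[l]$ by averaging $J$ trials, all on the same trajectory. A trial applies zero input for $T$ steps. It then applies a unit impulse in channel $l$ together with the word $w$, and records the output $|w|$ steps after the impulse. Denote the resulting estimates of (4) by $\widehat H,\widehat H_q,\widehat G_q,\widehat C,\widehat D$.

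*Step 3.* Find $X,Y_q,\widehat B_q$ such that, for all $q$,

$$
\begin{gathered}
\kappa^{-2}I\preceq X\preceq I,\qquad
\begin{bmatrix}\rho^2X&Y_q\\Y_q^T&X\end{bmatrix}\succeq0,\qquad
\|\widehat B_q\|\le\sqrt{n_Q},\\
\|\widehat HY_q-\widehat H_qX\|\le2\rho\zeta,\qquad
\|\widehat H\widehat B_q-\widehat G_q\|\le2\sqrt{n_Q}\,\zeta .
\end{gathered}
\tag{5}
$$

Return the LSS with matrices $\widehat A_q=Y_qX^{-1}$, $\widehat B_q$, $\widehat C$, $\widehat D$.

## III. Main result

Both upper bounds rest on the following lemma. It says that when dissipation is small, every mean-square Lyapunov matrix is close to one that controls each mode separately.

**Lemma 3.1.** Let $A_q\in\mathbb R^{r\times r}$, $r\le n$, satisfy $\|A_q\|\le\gamma$ and $|\det A_q|\ge e^{-\eta}$. Let $P\succ0$ satisfy $\sum_qp_qA_qPA_q^T\preceq P$. For $\nu>0$, put

$$
\mu=\frac{\min\{16\eta,n\}}{p_*},\qquad \kappa(\nu)=\Big(1+\frac{\mu}{n\nu^2}\Big)^{n/2}.
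$$

Then there is a matrix $X$ with

$$
\kappa(\nu)^{-2}P\preceq X\preceq P,\qquad A_qXA_q^T\preceq(\gamma+\nu)^2X\quad(q\in Q).
$$

Consequently, for every word $w$,

$$
A_wPA_w^T\preceq\kappa(\nu)^2(\gamma+\nu)^{2|w|}P.
\tag{6}
$$

*Proof.* After an orthogonal change of basis, $P=\mathrm{diag}(e^{2h_i})$ with $h_1\le\dots\le h_r$. For $g\in\mathbb R^r$, define

$$
A_q^g[i,j]=A_q[i,j]e^{g_j-g_i},\qquad
E_q^g[i,j]=2A_q[i,j]\sinh\big((g_j-g_i)_+\big),
$$

where $x_+=\max\{x,0\}$. We will find $g$ with

$$
h_i-\log\kappa(\nu)\le g_i\le h_i,\qquad \|A_q^g\|\le\gamma+\nu.
$$

Then $X=\mathrm{diag}(e^{2g_i})$ has the required properties.

*Step 1: only the amplified entries matter.* We have $e^x=e^{-|x|}+2\sinh(x_+)$. The function $e^{-|x|}$ is the characteristic function of the Cauchy law. So the matrix with entries $A_q[i,j]e^{-|g_j-g_i|}$ is an average of conjugates of $A_q$ by diagonal unitary matrices. Therefore

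$$
\|A_q^g\|\le\gamma+\|E_q^g\|.
\tag{7}
$$

*Step 2: dissipation bounds their total size.* Let $F(s)=\sum_qp_q\|A_q^{sh}\|_F^2$. Then $F(0)\le r$ and

$$
F(1)=\mathrm{tr}\Big(P^{-1}\sum_qp_qA_qPA_q^T\Big)\le r.
$$

Apply $\sigma^2\ge1+2\log\sigma$ to the singular values of $A_q^{h/2}$. This matrix has the same determinant as $A_q$, so $F(1/2)\ge r-2\eta$. Hence

$$
\sum_qp_q\sum_{i,j}A_q[i,j]^2(e^{h_j-h_i}-1)^2=F(1)-2F(1/2)+F(0)\le4\eta .
$$

For $x\ge0$ we have $2\sinh x\le\min\{2(e^x-1),e^x\}$. Together with $F(1)\le r$, this shows that the numbers $m_i=\sum_{q,j}E_q^h[i,j]^2$ satisfy $\sum_im_i\le\mu$.

*Step 3: choice of $g$.* Put $S_0=0$ and

$$
S_i=\frac12\sum_{l\le i}\log\Big(1+\frac{m_l}{\nu^2}\Big),\qquad
g_j=\max_{l\le j}\,(h_l-S_{l-1}).
$$

Concavity of the logarithm gives $S_r\le\log\kappa(\nu)$. Thus $h_j-\log\kappa(\nu)\le g_j\le h_j$.

Let $l(j)\le j$ attain the maximum defining $g_j$. If $g_j>g_i$, then $i<l(j)$ and

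$$
g_j-g_i\le(h_j-h_i)-(S_{l(j)-1}-S_{i-1}).
$$

Since $\sinh(x-s)\le e^{-s}\sinh x$ for $s\ge0$, it follows that

$$
|E_q^g[i,j]|\le|E_q^h[i,j]|\,e^{S_{i-1}-S_{l(j)-1}}\,\mathbf 1_{\{i<l(j)\}} .
$$

Apply Cauchy-Schwarz in each row. The identity $m_ie^{2S_{i-1}}=\nu^2(e^{2S_i}-e^{2S_{i-1}})$ makes the resulting sum telescope:

$$
\|E_q^gz\|^2\le\sum_jz[j]^2e^{-2S_{l(j)-1}}\sum_{i<l(j)}m_ie^{2S_{i-1}}\le\nu^2\|z\|^2 .
$$

By (7), $\|A_q^g\|\le\gamma+\nu$. Iterating the inequality for $X$ gives (6). ∎

The cube root comes from balancing $\log\kappa(\nu)\le8\eta/(p_*\nu^2)$ against the growth $L\nu$. To be precise, let $\nu=4\Lambda/L$ and $x=\lambda/n$. Since $\Lambda\ge nx/(1+x)$,

$$
1+\frac{\mu}{n\nu^2}\le1+\frac{\lambda^3}{n\Lambda^2}\le1+x(1+x)^2\le(1+x)^3 .
$$

Thus, for finite $\eta$,

$$
\kappa(4\Lambda/L)\le e^{3\Lambda/2},\qquad(1+4\Lambda/L)^L\le e^{4\Lambda}.
\tag{8}
$$

**Lemma 3.2 (from random to arbitrary switching).** If the true system and the model both belong to $\mathcal C$, then for every $L\ge1$,

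$$
\mathrm{Err}_L\le p_*^{-1/2}e^{7\Lambda}\,\mathrm{MS},\qquad
\mathrm{Gain}\le(5\tau^2/p_*)^{n+1}\,\mathrm{MS}.
$$

*Proof.* The differences $\widehat M_w-M_w$ are the Markov parameters of a parallel connection of the two systems. Take a minimal realization of it. Its transition matrices satisfy the hypotheses of Lemma 3.1 with $(2n,2\eta)$ in place of $(n,\eta)$. This substitution replaces $\kappa(\nu)$ by $\kappa(\nu)^2$.

By (3), this realization has $p_qB_qB_q^T\preceq P$ and $CPC^T\le\mathrm{MS}^2$. So (6) gives

$$
\|\widehat M_{qw}-M_{qw}\|\le p_*^{-1/2}\kappa(\nu)^2(\gamma+\nu)^{|w|}\,\mathrm{MS}.
$$

Also $\|\widehat M_\varnothing-M_\varnothing\|\le\mathrm{MS}$. The first claim now follows from (8).

For the second, take $\nu=1/(2\tau)$, so that $\kappa(\nu)^2\le(5\tau^2/p_*)^n$. Summing over lengths gives

$$
\mathrm{Gain}\le\big(1+2\tau p_*^{-1/2}\kappa(\nu)^2\big)\mathrm{MS}\le(5\tau^2/p_*)^{n+1}\mathrm{MS}.\qquad∎
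$$

The next three lemmas are proved in Section V. The first is a standard least squares estimate.

**Lemma 3.3.** Let Assumption 2.1 hold, $N\ge3$ and $\delta\in(0,1)$. In the i.i.d. experiment, with probability at least $1-\delta$, the least squares estimator satisfies

$$
\mathrm{MS}\le \mathcal E(\delta,N):=c_1K_u\sqrt{md\tau^3}\;\frac{\log(N/\delta)}{\sqrt N}.
$$

The second constructs a family in which each system responds strongly to some word, while any fixed signal produces almost no response on average.

**Lemma 3.4.** Let $k\ge1$ be an integer, $0<\vartheta\le1/5$ and $\Gamma>0$. There is a random LSS of dimension $4(k+1)$, with every $e^\Gamma A_q$ orthogonal, $\|B_q\|=\|C\|=1$ and $D=0$, that has the following properties.

a) Every realization of it has a word $w$ with $|w|\le64k/\vartheta$ and

$$
\|M_w\|\ge a:=\exp(-64k\Gamma/\vartheta-13k\vartheta^2).
$$

b) For every fixed switching signal, every fixed input with $\|u(s)\|_\infty\le1$, and every $t$,

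$$
\mathbb E\,\bar y(t)^2\le b^2:=(1-e^{-\Gamma})^{-2}\Big(\frac{12\vartheta^2}{n_Q\Gamma}\Big)^k .
$$

**Lemma 3.5.** Let Assumption 2.1 hold with $\eta<\infty$, and let $\zeta,\delta\in(0,1)$. One can choose $T,K,J$ polynomial in $n,m,n_Q,\tau,1/\zeta,\log(1/\delta)$ so that the following holds with probability at least $1-\delta$. The program (5) is feasible, and every solution satisfies

$$
\mathrm{Err}_L\le5L\sqrt{n_Q}\,\kappa^4\rho^L\zeta .
$$

**Theorem 3.6 (Main result).** Let Assumption 2.1 hold.

**a) Upper bound.** In the i.i.d. experiment with $N\ge3$, with probability at least $1-\delta$, the least squares estimator satisfies, simultaneously for all $L$,

$$
\mathrm{Err}_L\le p_*^{-1/2}e^{7\Lambda}\,\mathcal E(\delta,N),\qquad
\mathrm{Gain}\le(5\tau^2/p_*)^{n+1}\,\mathcal E(\delta,N).
$$

In the remaining parts, $\lambda=(n_QL^2\eta)^{1/3}$.

**b) Lower bound for every experiment.** Let $n\ge8$, $\mathbf w=0$, and let $\mathbf v(t)$ be standard Gaussian. Consider any experiment of length $N$ with $\|\mathbf u(t)\|_\infty\le1$, and any estimator.

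(i) Suppose that

$$
\lambda\le L,\qquad \log(1/\gamma)\le\min\{\eta/n,1/L\},\qquad \varepsilon\le\tfrac19e^{-\Lambda\lambda/L}.
$$

If $\mathbb P(\mathrm{Err}_L\le\varepsilon)\ge3/4$ for every system in $\mathcal C$, then

$$
N\ge c\,\tau^{-2}e^{c\Lambda}\varepsilon^{-2}.
$$

(ii) Suppose that $\eta=\infty$, $\gamma\ge5/6$ and $\varepsilon\le e^{-17n}$. If $\mathbb P(\mathrm{Gain}\le\varepsilon)\ge3/4$ for every system in $\mathcal C$, then

$$
N\ge c\,\tau^{-2}(c\,n_Q\tau)^{\lfloor n/4\rfloor-1}\varepsilon^{-2}.
$$

**c) Computation.** For $\eta<\infty$ and $\varepsilon\in(0,1)$, the convex Ho-Kalman algorithm can be implemented so that $\mathrm{Err}_L\le\varepsilon$ with probability at least $1-\delta$. Its trajectory length and number of arithmetic operations are at most

$$
e^{O(\Lambda)}\,\mathrm{poly}\big(n,m,n_Q,L,\tau,1/\varepsilon,\log(1/\delta)\big).
$$

*Proof.* **a)** Combine Lemmas 3.2 and 3.3.

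**b)** We first show that

$$
N\ge\frac{a^2}{9b^2\varepsilon^2}
\tag{9}
$$

whenever the family of Lemma 3.4 lies in $\mathcal C$ and $\varepsilon\le a/3$. In case (i) we also require $64k/\vartheta\le L$.

Multiply the output matrices of the family by $s=3\varepsilon/a\le1$. Let $\mathbb P_\Sigma$ be the law of the data and the private randomness under a member $\Sigma$. Let $\mathbb P_0$ be their law under the zero system.

By Lemma 3.4 a), no estimate is $\varepsilon$-accurate for both systems. Hence the total variation distance between the two laws is at least $1/2$. Pinsker's inequality and the chain rule give

$$
\frac12\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\Sigma)=\frac12\,\mathbb E_0\sum_{t<N}\bar y_\Sigma(t)^2 .
$$

Under $\mathbb P_0$, the law of the modes and inputs does not depend on $\Sigma$, even if the experiment uses feedback. Averaging over $\Sigma$ and applying Lemma 3.4 b) gives $1\le Ns^2b^2$, which is (9).

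For (i), set $c_0=(2^{16}e^4)^2$ and $k=\lfloor\min\{n/8,\lambda/c_0\}\rfloor$.

If $k=0$, then $\Lambda\le\lambda<c_0$. The same testing argument, applied to the static systems $y=0$ and $y=3\varepsilon u[1]$, gives $N\ge1/(9\varepsilon^2)$. This suffices for small $c$.

If $k\ge1$, choose

$$
\vartheta=\frac{64k}{L}\le\frac15,\qquad
\Gamma=\max\Big\{\log\frac1\gamma,\ \frac{k\lambda}{n_QL^2}\Big\}.
$$

The dimension is at most $8k\le n$, and $e^{-\Gamma}\le\gamma$. Since $\eta=\lambda^3/(n_QL^2)$ and $n\log(1/\gamma)\le\eta$, we also have $8k\Gamma\le\eta$. So the family lies in $\mathcal C$.

Next, $\Gamma L\le1+k\lambda/L$ and $13k\vartheta^2\le k\lambda/L$. Thus $a\ge e^{-1-2k\lambda/L}$. As $2k\le(\log2)\min\{n,\lambda\}\le\Lambda$, the hypothesis on $\varepsilon$ gives $\varepsilon\le a/3$.

Finally, $12\vartheta^2/(n_Q\Gamma)\le2^{16}k/\lambda$. Using $\lambda\le L$ and $\lambda/k\ge c_0$ in (9), we obtain

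$$
N\ge\frac{1}{9e^2\tau^2\varepsilon^2}\Big(\frac{\lambda}{2^{16}e^4k}\Big)^k
\ge\frac{(\lambda/k)^{k/2}}{9e^2\tau^2\varepsilon^2}.
$$

If $\lambda/c_0\le n/8$, then $k\log(\lambda/k)\ge\lambda/(2c_0)\ge\Lambda/(2c_0)$. Otherwise $k\ge n/16$ and $\lambda/k\ge1+\lambda/n$, so $k\log(\lambda/k)\ge\Lambda/16$. This proves (i).

For (ii), take $k=\lfloor n/4\rfloor-1$ and $\vartheta=\Gamma=\log(1/\gamma)\le\min\{1/5,2/\tau\}$. Then $a\ge e^{-65k}\ge3\varepsilon$ and $b^2\le\tau^2(24/(n_Q\tau))^k$. Apply (9).

**c)** By (8), $\kappa^4\rho^L\le e^{10\Lambda}$. Apply Lemma 3.5 with $\zeta=c\,\varepsilon e^{-10\Lambda}/(L\sqrt{n_Q})$.

For the numerical solution, relax (5) by doubling $\kappa$, $\zeta$ and $\sqrt{n_Q}$ and adding $1/L$ to $\rho$. The error estimate in the proof of Lemma 3.5 then grows by an absolute factor, which $c$ absorbs.

If $(X,Y_q,\widehat B_q)$ solves (5), the relaxed feasible set contains a ball around $(X/2,Y_q/2,\widehat B_q)$. The inverse radius of this ball and the diameter of the set are polynomial in $\kappa,\rho,L,\tau,1/\zeta$ and the dimensions. The ellipsoid method [14] therefore finds a feasible point within the stated time. ∎

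**Discussion.** In the range of part b)(i), the theorem gives three regimes. Polynomial and logarithmic factors are omitted.

| Range of $\lambda=(n_QL^2\eta)^{1/3}$ | Optimal value of $N\varepsilon^2$ |
|---|---|
| $\lambda=O(1)$ | $1$ |
| $1\ll\lambda\le\min\{2n,L\}$ | $\exp(\Theta(\lambda))$ |
| $2n\le\lambda\le L$ | $(\lambda/n)^{\Theta(n)}$ |

Uniform i.i.d. switching with random $\pm1$ inputs attains these values. Experiment design can thus improve only the constant in the exponent and the polynomial factors.

The conditions in b)(i) have direct meanings.

- Without $\log(1/\gamma)\le\eta/n$, the class contains no system of dimension $n$.
- The condition $\log(1/\gamma)\le1/L$ places the horizon within the memory of the system.
- At $\lambda=L\le n$, the cost is already exponential in $L$. The elementary bound $\mathrm{Err}_L\le p_*^{-L/2}\mathrm{MS}$ then takes over.
- When $\lambda\le\sqrt L$, the lower bound applies at the constant accuracy $\varepsilon=1/30$.

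For example, take $n_Q=2$, $m=1$, $L=2n$, $\gamma=e^{-1/n^3}$, $\varepsilon=1/30$ and $\eta\ge n^{-2}$. Since $\mathcal C$ grows with $\eta$, identification is possible with polynomial data and time if and only if $\eta=O(\log^3n/n^2)$.

**Comparison with related results.** The theorem also bounds the matrix error considered in [1]. Suppose that the system is minimal of dimension $n$. Let $H_{\alpha,\beta}$ be an invertible Hankel submatrix as selected there, with smallest singular value $\sigma$.

The matrices used in [1] involve words of length at most $2n$. They have Frobenius norm at most $n$, and our estimates perturb them by at most $n\,\mathrm{Err}_{2n}$. Suppose that $n\,\mathrm{Err}_{2n}\le\sigma/2$. The identity

$$
\widehat H^{-1}\widehat G-H^{-1}G=\widehat H^{-1}\big[(\widehat G-G)-(\widehat H-H)H^{-1}G\big]
$$

then shows that the recovered system matrices have error at most $4n^2\sigma^{-2}\mathrm{Err}_{2n}$. Up to polynomial and logarithmic factors, $p_*^{-(2n+1)}$ is therefore replaced by

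$$
\min\Big\{p_*^{-n},\ \exp\big(12(n^2\eta/p_*)^{1/3}\big)\Big\}.
$$

This holds for every contraction factor below one. The bounds of Theorem 3.6 themselves involve no selection and no $\sigma$.

Several ingredients have precedents. Inequalities that transfer errors between distributions without a bounded density ratio are studied for polynomials in [15]. Conjugation by exponential weights is the Combes-Thomas method [16]. For powers of the identity plus a single nilpotent matrix of bounded Frobenius norm, growth $\exp(O(L^{2/3}))$ follows from Carleman's resolvent inequality [17].

The family in Lemma 3.4 combines a lock [6] and a weakly coupled chain [13] with unknown resonance frequencies. Its analysis is inspired by the recording method for quantum query lower bounds [18]. Sampled Hankel blocks and convex forms of spectral learning appear in [19], and the substitution $Y_q=\widehat A_qX$ is standard [20].

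## IV. Conclusions and future work

The exponential cost of learning an LSS for arbitrary switching belongs to the system class. In the range covered by Theorem 3.6, its exponent is of order $n\log(1+(n_QL^2\eta)^{1/3}/n)$, and no experiment with bounded inputs improves this order.

The constants in the upper and lower exponents are far apart, and we have not optimized them. The estimator with rate $N^{-1/2}$ uses exhaustive search. The convex algorithm needs a designed experiment, has a larger power of $1/\varepsilon$, and returns a model of high order. Whether one efficient algorithm can attain both the optimal rate and order $n$ remains open. So do the marginal case $\gamma=1$ and the case of stable systems without a quadratic Lyapunov function.

## V. Remaining proofs

We use one fact about the output noise $\mathbf e(t)=\mathbf y(t)-\bar y(t)$. Fix the modes and inputs of an experiment without feedback. In $\sum_t\alpha_t\mathbf e(t)$, the coefficient of $\mathbf w(s)$ has norm at most $\sum_{t>s}|\alpha_t|\gamma^{t-s-1}$. By Young's inequality, the sum is sub-Gaussian with variance proxy $2\tau^2\|\alpha\|^2$. Hence

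$$
\mathbb P\Big(\sum_t\alpha_t\mathbf e(t)>2\tau\|\alpha\|\sqrt\ell\Big)\le e^{-\ell}\qquad(\ell>0).
\tag{10}
$$

**Proof of Lemma 3.3.** If $J=0$, then $N\le3\tau\log N$, and the trivial bound $\mathrm{MS}\le4\tau$ suffices. Assume $J\ge1$. Then $N\ge\tau$ and $J\ge N/(6\tau\log N)$. Put $U=\sqrt mK_u\ge1$ and $\ell=\log(2|\mathcal N|/\delta)$.

Choose $\theta_0\in\mathcal N$ within $1/N$ of the true system. Telescoping the matrix products shows that its $\mathrm{Gain}$ error is at most $(1+2\tau+\tau^2)/N\le4\tau^2/N$. Since $\gamma^T\le1/N$,

$$
|\mathbf y(t_j)-f_j(\theta_0)-\mathbf e(t_j)|\le5U\tau^2/N .
$$

Let $\Delta_j(\theta)=f_j(\theta)-f_j(\theta_0)$ and $V(\theta)=\sum_j\Delta_j(\theta)^2$. The minimizer $\widehat\theta$ satisfies

$$
V(\widehat\theta)\le2\sum_j\Delta_j(\widehat\theta)\big(\mathbf y(t_j)-f_j(\theta_0)\big).
$$

By (10) and a union bound over $\mathcal N$, with probability at least $1-\delta/2$,

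$$
V(\widehat\theta)^{1/2}\le4\tau\sqrt\ell+10U\tau^2\sqrt J/N .
\tag{11}
$$

For fixed $\theta$, the variables $\Delta_j(\theta)^2$ are i.i.d. and lie in $[0,16U^2\tau^2]$. Their mean is

$$
\bar V(\theta)=\sum_{|w|\le T}p_w\|M_w^\theta-M_w^{\theta_0}\|^2 .
$$

Apply Markov's inequality to $\exp(-V(\theta)/(16U^2\tau^2))$, using $e^{-x}\le1-x/2$ on $[0,1]$. With probability at least $1-\delta/2$, for all $\theta\in\mathcal N$,

$$
J\bar V(\theta)\le2V(\theta)+32U^2\tau^2\ell .
\tag{12}
$$

The words longer than $T$ and the replacement of $\theta_0$ by the true system add at most $6\tau^2/N$ to $\bar V(\widehat\theta)^{1/2}$. So (11) and (12) give

$$
\mathrm{MS}=O\big(U\tau\sqrt{\ell/J}+U\tau^2/N\big).
$$

The claim follows from $\ell=O(d\log(N/\delta))$ and the bounds on $N$ and $J$. ∎

**Proof of Lemma 3.4.**

*Construction.* Let $e_0,\dots,e_k$ be the standard basis of $\mathbb C^{k+1}$, and call the indices *levels*. Choose modes $\sigma_1,\dots,\sigma_k\in\{2,\dots,n_Q\}$ and complex numbers $z_1,\dots,z_k$ of modulus one. Put $z_0=1$ and $Z=\mathrm{diag}(z_0,\dots,z_k)$.

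For $i\in\{0,1\}$, let $R_{q,i}$ rotate by $\vartheta$ in each plane $(e_{j-1},e_j)$ with $j\equiv i\pmod2$ and $\sigma_j=q$. These planes are mutually orthogonal, and $R_{q,i}$ fixes their complement. On $\mathbb C^{k+1}\oplus\mathbb C^{k+1}\cong\mathbb R^{4(k+1)}$, define

$$
A_q(x_0,x_1)=e^{-\Gamma}(ZR_{q,1}x_1,\ ZR_{q,0}x_0),
$$

$$
B_qu=(u[1]e_0,0),\qquad C(x_0,x_1)=\mathrm{Re}(\omega x_0[k]).
$$

The phase $\omega$, $|\omega|=1$, is chosen below. Along a word $w$, the vector $(e_0,0)$ is carried in $t$ steps to $e^{-\Gamma t}\psi_t$ in component $t\bmod2$, where

$$
\psi_0=e_0,\qquad\psi_{t+1}=ZR_{w_{t+1},\,t\bmod2}\,\psi_t .
$$

Draw all $\sigma_j$ and $z_j$ independently and uniformly. Then condition on the event

$$
\arg(z_j^2/z_{j-1}^2)\in[\pi/3,2\pi/3]\qquad(1\le j\le k),
\tag{13}
$$

which has probability $6^{-k}$.

*Part a).* We build a word in $k$ stages, each made of periods of two steps. In stage $j$, a step with $t\equiv j\pmod 2$ uses either mode $\sigma_j$, which we call a *kick*, or mode 1. The other step always uses mode 1. Throughout the stage, the plane $(e_{j-1},e_j)$ is invariant, and so is the span of the lower levels. By induction, the stage starts with no amplitude above level $j-1$.

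Normalize the component in this plane to a unit vector $(\xi_0,\xi_1)$. Just before a possible kick, write

$$
|\xi_0|^2-|\xi_1|^2=\cos\beta,\quad \beta\in[0,\pi],\qquad \chi=\arg(\xi_1/\xi_0).
$$

Initially $\beta=0$, and $\chi$ is immaterial. A kick changes $\beta$ to $\beta'$, where

$$
\cos\beta'=\cos\beta\cos2\vartheta-\sin\beta\sin2\vartheta\cos\chi .
$$

A period without a kick preserves $\beta$ and, by (13), advances $\chi$ by an angle in $[\pi/3,2\pi/3]$. After at most four such periods, $\cos\chi\ge1/2$. Kick at that moment. Then

$$
\cos(\beta+\tfrac\vartheta2)-\cos\beta'\ge
\cos\beta\,\big(\cos\tfrac\vartheta2-\cos2\vartheta\big)+\sin\beta\,\big(\tfrac12\sin2\vartheta-\sin\tfrac\vartheta2\big).
$$

On the right, the first bracket lies in $[0,2\vartheta^2]$ and the second is at least $2\vartheta/5$. Hence $\beta'\ge\beta+\vartheta/2$ whenever $\cos\beta\ge0$ or $\sin\beta\ge5\vartheta$.

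After at most $2\pi/\vartheta$ kicks, and so at most $63/\vartheta$ steps, we have $\cos\beta<0$ and $\sin\beta<5\vartheta$. End the stage with that period. At this point

$$
|\xi_1|^2=\tfrac12(1-\cos\beta)\ge1-\tfrac{25}2\vartheta^2\ge e^{-25\vartheta^2}.
$$

After all stages, at an even time $t\le63k/\vartheta$, we have $|\psi_t[k]|\ge e^{-13k\vartheta^2}$. Choose $\omega$ so that $\omega\psi_t[k]>0$. Prepending one letter for the input gives a).

*Part b).* Fix a word $w$ and the modes $\sigma_j$. For now, let $z$ be uniform on the torus, without conditioning on (13). The vector $\psi_t$ is a polynomial in $z_1,\dots,z_k$ and has norm one on the torus.

Let $\psi_t^j$ be this polynomial with $z_j$ set to zero. Equivalently, it is the average of $\psi_t$ over $z_j$. Put $\pi_0(t)=1$ and

$$
\pi_j(t)=\mathbb E\|\psi_t-\psi_t^j\|^2=1-\mathbb E\|\psi_t^j\|^2\qquad(1\le j\le k).
$$

Each step moves amplitude by at most one level, and setting $z_j=0$ erases whatever reaches level $j$. Thus $\psi_t^j$ is supported below level $j$. This has two consequences:

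$$
\mathbb E|\psi_t[j]|^2\le\pi_j(t),\qquad
\|\psi_t^j\|^2-\|\psi_{t+1}^j\|^2\le\vartheta^2\,\mathbf 1_{\{w_{t+1}=\sigma_j\}}\,|\psi_t^j[j-1]|^2 .
$$

By Jensen's inequality, $\mathbb E|\psi_t^j[j-1]|^2\le\mathbb E|\psi_t[j-1]|^2\le\pi_{j-1}(t)$. Therefore, for $j\ge1$,

$$
\pi_j(t+1)\le\pi_j(t)+\vartheta^2\,\mathbf 1_{\{w_{t+1}=\sigma_j\}}\,\pi_{j-1}(t),\qquad\pi_j(0)=0 .
$$

It follows that $\pi_k(t)$ is at most $\vartheta^{2k}$ times the number of occurrences of $\sigma_1\cdots\sigma_k$ as a subsequence of $w_1\cdots w_t$. The mean of this number over the $\sigma_j$ is $\binom tk(n_Q-1)^{-k}$. Conditioning on (13) costs a factor of at most $6^k$. So under the law of the family,

$$
\mathbb E|\psi_t[k]|^2\le\binom tk\Big(\frac{12\vartheta^2}{n_Q}\Big)^k .
$$

Apply Minkowski's inequality to (2), followed by Cauchy-Schwarz. For any choice of $\omega$,

$$
\mathbb E\,\bar y(t)^2\le\Big(\frac{12\vartheta^2}{n_Q}\Big)^k
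\Big(\sum_{s\ge0}e^{-\Gamma s}\Big)\Big(\sum_{s\ge0}\binom ske^{-\Gamma s}\Big)
=\frac{(12\vartheta^2/n_Q)^k}{(1-e^{-\Gamma})^2(e^\Gamma-1)^k}\le b^2 .\qquad∎
$$

**Proof of Lemma 3.5.** The matrices (4) depend only on the Markov parameters. We may therefore compute them in a minimal realization, for which $P,W\succ0$.

*Step 1: approximation of the Hankel matrices.* The matrices $RR^T$ and $O^TO$ are averages of $K$ i.i.d. matrices of norm at most $\tau$. Their means are within $\tau\gamma^T$ of $P$ and $W$. By Hoeffding's inequality applied to each entry, with probability at least $1-\delta/2$,

$$
\|RR^T-P\|,\ \|O^TO-W\|\le\xi^2:=\tau\gamma^T+n\tau\sqrt{2\log(8n^2/\delta)/K}.
$$

Take $K\ge n$. Write $R=(RR^T)^{1/2}V$ with $VV^T=I$, and set $R_0=P^{1/2}V$, so that $R_0R_0^T=P$. Positive semidefinite matrices satisfy $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|^{1/2}$ [21, Theorem X.1.1]. Hence $\|R-R_0\|\le\xi$.

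In the same way, there is $O_0$ with $O_0^TO_0=W$ and $\|O-O_0\|\le\xi$. All four factors have norm at most $\sqrt\tau$. So the matrices (4) are within $2\sqrt\tau\,\xi$ of

$$
H=O_0R_0,\qquad H_q=O_0A_qR_0,\qquad G_q=O_0B_q,\qquad CR_0,\qquad D .
\tag{14}
$$

Earlier impulses bias each measured Markov parameter by at most $\tau\gamma^T$. By (10), its averaged noise is at most $2\tau\sqrt{\ell/J}$ in modulus, except with probability $2e^{-\ell}$. A uniform error $\epsilon'$ in these measurements changes each matrix in (4) by at most $T\sqrt m\,\epsilon'$.

Take a union bound over the polynomially many entries, and choose $T$, $K$ and $J$ in that order. Polynomial values ensure that all estimates are within $\zeta$ of (14) with probability at least $1-\delta$. We work on this event.

*Step 2: feasibility.* Let $X_0$ be the matrix given by Lemma 3.1 for $P$ and $\nu=4\Lambda/L$. Let $R_0^+=R_0^TP^{-1}$. Then $R_0R_0^+=I$, and $\Pi=R_0^+R_0$ is an orthogonal projection. Put

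$$
X=R_0^+X_0(R_0^+)^T+I-\Pi,\qquad Y_q=R_0^+A_qR_0X,\qquad\widehat B_q=R_0^+B_q .
$$

Since $R_0^+P(R_0^+)^T=\Pi$, inequality (8) gives $\kappa^{-2}I\preceq X\preceq I$. Also

$$
Y_qX^{-1}Y_q^T=R_0^+A_qX_0A_q^T(R_0^+)^T\preceq\rho^2X.
$$

This is the block inequality in (5), and it implies $\|Y_q\|\le\rho$. From $B_qB_q^T\preceq n_QP$ we get $\|\widehat B_q\|\le\sqrt{n_Q}$. Finally, $HY_q=H_qX$ and $H\widehat B_q=G_q$, which give the last two constraints.

*Step 3: error of an arbitrary solution.* Any solution of (5) satisfies $\|Y_q\|\le\rho$ and $\|\widehat A_w\|\le\kappa\rho^{|w|}$. Replacing the estimates by (14) in the last two constraints gives

$$
\|O_0(R_0\widehat A_q-A_qR_0)\|\le4\rho\kappa^2\zeta,\qquad
\|O_0(R_0\widehat B_q-B_q)\|\le4\sqrt{n_Q}\,\zeta .
$$

Apply (6) to the matrices $A_q^T$ and to $W$. Since $C^TC\preceq W$, we obtain

$$
|CA_wx|\le\kappa\rho^{|w|}\|O_0x\|\qquad\text{for all }x\text{ and }w.
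$$

For $|w|=t$ we have the telescoping identity

$$
R_0\widehat A_w\widehat B_q-A_wB_q
=A_w(R_0\widehat B_q-B_q)
+\sum_{i=1}^tA_{w_{i+1}\cdots w_t}(R_0\widehat A_{w_i}-A_{w_i}R_0)\widehat A_{w_1\cdots w_{i-1}}\widehat B_q .
$$

Multiply by $C$, apply the preceding bounds, and use $\|\widehat C-CR_0\|\le\zeta$. This yields

$$
\|\widehat M_{qw}-M_{qw}\|\le(5+4t)\sqrt{n_Q}\,\kappa^4\rho^t\zeta .
$$

Since $t\le L-1$ and $\|\widehat D-D\|\le\zeta$, the lemma follows. ∎
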